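# Relax and Cut: A Quasi-Polynomial Time Approximation Scheme for Fair $k$-Means in the Plane

Claude

*Autonomous unpublished manuscript*

**Abstract.** In $(\alpha,\beta)$-fair $k$-means clustering, the share of each group in each cluster must lie in a prescribed range. When $k$ is part of the input, the best known ratio for the fractional problem in fixed dimension is $3+\epsilon$, and the constant $3$ is optimal if groups may overlap. We show that this barrier disappears for disjoint groups in the plane. For any fixed number of groups and any fixed rational bounds, a deterministic algorithm finds at most $k$ centers and an exactly fair fractional assignment of cost at most $(1+\epsilon)OPT$ in time $2^{\mathrm{poly}(\log n,1/\epsilon)}$. Known rounding then gives an integral solution of no larger cost with additive violation $2$. The main tool is a planar separator across which the exchange of mass between clusters can be described by polylogarithmically many numbers.

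## 1 Introduction

Fair clustering was introduced by Chierichetti et al. [7] and extended to general lower and upper bounds by Bera et al. [3] and Bercea et al. [4]. Without fairness, $k$-means has a polynomial time approximation scheme in fixed dimension [10, 11]. With fairness, the known schemes take time exponential in $k$ [2, 5, 16].

For arbitrary $k$ in fixed dimension, Bera et al. obtained the ratio $9+\epsilon$. The "Relax and Merge" framework of Song, Mo, Yang and Ding [17] lowered it to $5+\epsilon$, and Cheng, Mo, Song and Ding [6] reached $3+\epsilon$. These algorithms compute an exactly fair fractional assignment and then round it with a small additive violation. Cheng et al. also proved that beating $3$ is NP-hard even on the line, using overlapping groups. This leaves open the basic case of a few disjoint groups, which we study in the plane.

**Why is a ratio close to 1 hard to reach?** Fairness couples distant clusters. A surplus of one group can be passed along a chain of clusters, and under squared distances a dense chain carries it almost for free. A straight separator may cross many such chains, each carrying an amount that matters. Slack in the bounds adds a second difficulty. Any cluster can absorb some surplus, but only up to a hard limit, so the two sides of a separator must not count on the same slack.

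**Key ideas and main results.** We first *relax* the problem. Most of the mass travels to its center along discretized walks, at nearly its true cost. The rest travels as a flow on a grid and pays a convex *energy* that bounds the cost of realizing this flow.

We then *cut* the grid recursively, measuring the length of a separator by the flow that may cross it. Each separator lies in a buffer of small weight, and the buffer includes all regions that small cuts near the separator can enclose. Exchanges of mass that stay inside the buffer can be cancelled. All other exchanges leave the buffer, and planarity lets us reroute them into one of quasi-polynomially many patterns. A dynamic program enumerates these patterns.

| Algorithm | Ratio | Time | Setting |
|---|---|---|---|
| Bera et al. [3] | $9+\epsilon$ | polynomial | fixed dimension |
| Song et al. [17] | $5+\epsilon$ | polynomial | fixed dimension |
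| Cheng et al. [6] | $3+\epsilon$ | polynomial | fixed dimension |
| Theorem 1 | $1+\epsilon$ | quasi-polynomial | plane, fixed disjoint groups and bounds |

*Table 1: Fractional $(\alpha,\beta)$-fair $k$-means with $k$ part of the input.*

**Other related works.** Quasi-polynomial schemes in doubling metrics have been given for fair $k$-median [18] and for uniform capacitated clustering [8]. Our separator builds on the Voronoi separators of Marx and Pilipczuk [13] and on the use of such separators for approximation in [1, 14]. Falling back on a rough solution near a separator, and exchanging centers to keep their number at $k$, follows [8, 9]. We also use the iteration of Rubio de Francia [15] and online gradient ascent [19].

## 2 Preliminaries

**Notations.** The input is a multiset $P$ of $n$ rational points in the plane, partitioned into nonempty groups $P^{(1)},\dots,P^{(m)}$. Let $\mu_i$ be the counting measure of $P^{(i)}$, and let $\mu_P=\sum_{i=1}^m\mu_i$. The bounds $\alpha,\beta\in[0,1]^m$ have a common denominator $Q$. Put
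$$\Theta=\Big\{\theta:\ \beta\le\theta\le\alpha,\ \sum_i\theta_i=1\Big\}.$$
A vector of group masses is *fair* if it is a nonnegative multiple of a point of $\Theta$. Let $\gamma$ be the smallest positive coordinate of a vertex of $\Theta$. Then $\gamma\ge\max\{1/Q,\min_i\beta_i\}$.

**Problem 1 (fractional $(\alpha,\beta)$-fair $k$-means).** Find a set $S$ of at most $k$ centers and an assignment $\phi:P\times S\to\mathbb R_{\ge0}$ with $\sum_s\phi(p,s)=1$ for all $p$, such that the group masses at each center are fair and $\sum_{p,s}\phi(p,s)\|p-s\|^2$ is minimized.

The minimum is denoted by $OPT$, and it is at most the integral optimum. We assume that $P$ itself is fair, since otherwise there is no solution. We also assume $k\le n$, since a basic optimal rescaling of the columns of $\phi$ leaves at most $n$ clusters. For given centers, the best assignment is found by a linear program.

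Let $L$ be the least power of two that exceeds $m$, $1/\gamma$, $\epsilon^{-1}\log(nQ/\epsilon)$ and a large absolute constant. The notation $O(\cdot)$ hides absolute constants. The following normalization is proved in Appendix A.

**Proposition 1.** *To obtain the ratio $1+O(\epsilon)$, it suffices to find a solution of cost $OPT+O(U/L)$ when $P\subset\mathbb Z^2$ has diameter $2^{O(L)}$ and $OPT=O(U)$, where $U=nL^8$.*

We work on the grid graph of $\mathbb Z^2\cap[-\Delta,\Delta]^2$. Here $P$ contains the origin, and $\Delta=2^{O(L)}$ exceeds its diameter by a large constant factor. An edge is located at its midpoint. The divergence of a flow is its net outflow.

Compute a constant-factor solution $S_0$ of vanilla $k$-means [12] and round it to the grid. Its points are the *anchors*. Let $\mu_0(b)$ be the number of points assigned to anchor $b$, and discard unused anchors. Transporting $\mu_P$ to $\mu_0$ costs $O(U)$. Hence, for every 1-Lipschitz function $a$,
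$$\big|\,\|a\|_{L^2(\mu_P)}-\|a\|_{L^2(\mu_0)}\big|=O(\sqrt U).\tag{1}$$
Put $\mu=\mu_P+\mu_0$, and let $\mu(x,r)$ be its mass within distance $r$ of $x$.

**Definition 1 (Energy).** For an edge $e$, let
$$\Phi_e(t)=\min\Big\{\sum_r\Big(r\,t_r+\frac{r^2t_r^2}{\mu(e,r)}\Big):\ t_r\ge0,\ \sum_rt_r=|t|\Big\},$$
where $r$ ranges over those of $1,2,4,\dots$ with $\mu(e,r)>0$. The *energy* of an edge function $h$ is $\mathcal E(h)=\sum_e\Phi_e(h(e))$.

Only the $O(L)$ scales $r=O(\Delta)$ are needed in the minimum. The function $\Phi_e$ is convex and even, $\Phi_e(t)\ge|t|$, and $\Phi_e(\lambda t)\le\lambda^2\Phi_e(t)$ for $\lambda\ge1$. Therefore, for $\eta>0$,
$$\Phi_e(t+t')\le(1+\eta)\Phi_e(t)+(1+1/\eta)\Phi_e(t').\tag{2}$$

**Lemma 1.** *If $a\ge0$ is 1-Lipschitz, then*
$$\sum_e|h(e)|(a(e)+1)\le2\mathcal E(h)+O\Big(\sqrt{L\,\mathcal E(h)\textstyle\int a^2d\mu}\Big).$$

*Proof.* Split each $|h(e)|$ optimally into parts $t_r(e)$. Let $a_r(e)$ be the minimum of $a$ within distance $r$ of $e$, so that $a(e)+1\le2r+a_r(e)$. The terms $2r\,t_r(e)$ sum to at most $2\mathcal E(h)$. For the remaining terms use Cauchy–Schwarz, together with $\sum_e\mu(e,r)a_r(e)^2/r^2=O(\int a^2d\mu)$ for each $r$. ∎

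The next lemma gives one local length scale for all groups, even when some groups are absent from some clusters.

**Lemma 2.** *Fix a multiset $S$ of centers and cluster masses $T_s>0$ that sum to $n$. Let $\phi$ be a cheapest fair assignment with these masses, and let $C$ be its cost. There is a 1-Lipschitz function $a\ge\mathrm{dist}(\cdot,S)$ with $\int a^2d\mu_P\le4mC/\gamma$ and the following properties.*

*(a) If $\phi(p,s)>0$, then $a(x)\ge\frac12\mathrm{dist}(x,\{p,s\})$ on the segment from $p$ to $s$.*

*(b) Suppose that a partial fair assignment of cost $C'$ uses measures $\mu_i'\le\mu_i$ and gives mass $T_s$ to each center of some $S'\subseteq S$ and nothing to the others. Suppose that the other centers are grid points with vectors $\zeta(s)\in T_s\Theta$, and that flows $h_i$ satisfy $\operatorname{div}h_i=\mu_i-\mu_i'-\zeta_i$. Then*
$$C\le C'+12\sum_{i,e}|h_i(e)|(a(e)+1).$$

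*Proof.* By linear programming duality there are prices $u(p)$ such that, with $\psi_i(s)=\min_{p\in P^{(i)}}(u(p)+\|p-s\|^2)$,
$$C=\sum_sT_s\min_{\theta\in\Theta}\langle\theta,\psi(s)\rangle-\sum_pu(p).\tag{3}$$
Every pair used by $\phi$ attains the minimum in $\psi_i(s)$, and the vector of shares of each cluster attains the minimum in (3).

Write the shares of $s$ as a convex combination of at most $m$ vertices of $\Theta$. Let $\theta^s$ be a vertex with coefficient at least $1/m$. It also minimizes $\langle\cdot,\psi(s)\rangle$. For each group with $\theta^s_i>0$, take its nearest point assigned to $s$, and let $\mathrm{rad}(s)$ be the largest of these distances. Each such group has mass at least $\gamma T_s/m$ at $s$, so $\sum_sT_s\mathrm{rad}(s)^2\le mC/\gamma$. The function $a(x)=\min_s(\|x-s\|+\mathrm{rad}(s))$ therefore satisfies the integral bound.

We use the following exchange property.

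> If $\theta$ minimizes $\langle\cdot,v\rangle$ over $\Theta$ and $\theta_j>0$, then for each center $s'$ there is a group $l$ with $\theta_l^{s'}>0$, $v_j\le v_l$ and $\psi_l(s')\le\psi_j(s')$.

If $\theta^{s'}_j>0$, take $l=j$. Otherwise take $l$ with $\theta_l^{s'}>\theta_l$. A small share can then move from $j$ to $l$ in $\theta$, and from $l$ to $j$ in $\theta^{s'}$, without leaving $\Theta$. Optimality gives both inequalities.

Given $x$, we apply this property to the center $s'$ that attains $a(x)$. Let $p'$ be the point of group $l$ chosen for $s'$. Both $p'$ and $s'$ are within $a(x)$ of $x$, and for each $p\in P^{(j)}$,
$$u(p')+\|p'-s'\|^2\le u(p)+\|p-s'\|^2.\tag{4}$$

For (a), take $v=\psi(s)$, the shares of $s$ as $\theta$, and the group of $p$ as $j$. Then $u(p)+\|p-s\|^2\le u(p')+\|p'-s\|^2$. Adding (4) gives $\langle p-p',s-s'\rangle\ge0$. If (a) failed, these two vectors would be within $30^\circ$ of the opposite vectors $p-x$ and $s-x$, a contradiction.

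For (b), put $v_i(x)=\min_{p\in P^{(i)}}(u(p)+2\|x-p\|^2)$. Suppose that some minimizer of $\langle\cdot,v(x)\rangle$ has $\theta_j>0$. Let $p$ attain $v_j(x)$, and let $t=\|x-p\|$. The inequality $v_j\le v_l$ and (4) give $2t^2\le2a(x)^2+(t+a(x))^2$. Hence $t\le3a(x)$.

Set $\varphi_i=v_i$ if $\beta_i>0$, and $\varphi_i=\min(v_i,c)$ if $\beta_i=0$. Here $c(x)$ is the least number with
$$\sum_{i:\,v_i(x)\le c(x)}(\alpha_i-\beta_i)\ge1-\sum_i\beta_i.$$
The right side is positive whenever some $\beta_i=0$. Consider the greedy minimizer, which equals $\alpha_i$ below $c$, equals $\beta_i$ above $c$, and fills tied coordinates proportionally. It minimizes both $\langle\cdot,v\rangle$ and $\langle\cdot,\varphi\rangle$, with the same value. Moreover, each $\varphi_i(x)$ equals some $v_j(x)$ at which this minimizer is positive.

Thus $\varphi_i$ is continuous and piecewise quadratic, with slope at most $12a(x)$. We also have $\varphi_i(p)\le u(p)$ on $P^{(i)}$, and $v(s)\ge\psi(s)$. In (3), the centers of $S'$ and the measures $\mu_i'$ contribute at most $C'$. The rest contributes at most
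$$\sum_i\int\varphi_i\,d(\zeta_i-\mu_i+\mu_i')=-\sum_i\langle\varphi_i,\operatorname{div}h_i\rangle.$$
Summation by parts proves (b). ∎

## 3 The "Relax and Cut" Framework

**Theorem 1.** *For $m$ disjoint groups in the plane and $\epsilon\in(0,1/2)$, a deterministic algorithm returns a $(1+\epsilon)$-approximate solution of Problem 1. Its running time is $2^{\mathrm{poly}(m,\,1/\gamma,\,1/\epsilon,\,\log(nQ))}$ times a polynomial in the input length.*

The time is quasi-polynomial for all fixed rational $\alpha$ and $\beta$, including zero lower bounds. It remains so for bounds with $O(\log n)$ bits if $m$ and $1/\min_i\beta_i$ are polylogarithmic.

> **Algorithm 1: Planar fair $k$-means**
> 1. Normalize the instance and compute the anchors.
> 2. **Relax:** set up the problem of Definition 2.
> 3. **Cut:** find a relaxed solution by the recursion of Section 3.4.
> 4. Compute a fair assignment to its centers and undo the normalization.

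### 3.1 The Relaxed Problem

Put $H=L^3$ and $\iota=2^{-L^4}/Q$. A *node* is a pair $(x,\rho)$, where the *scale* $\rho\ge1$ is a power of two and $x\in\max(1,\rho/L^5)\mathbb Z^2$. An *arc* $g$ leads from $(x,\rho)$ to $(x',\rho')$ whenever $\rho'/\rho\in\{\frac12,1,2\}$ and $\|x-x'\|\le3\rho$. Loops are allowed. We keep only arcs for which $x+[-9\rho,9\rho]^2$ lies inside the grid.

The *flux* $\chi(g)$ moves the uniform probability measure on $x+\{0,\dots,\rho-1\}^2$ to that on $x'+\{0,\dots,\rho'-1\}^2$, first along rows and then along columns. It is supported in $x+[-5\rho,5\rho]^2$ and bounded by $2/\rho$.

A *walk* consists of $H$ consecutive arcs and starts at scale $1$. Its cost is $H$ times the sum of its squared step lengths, which is at least the squared distance between its ends. A *bundle* is a set of walks with nonnegative weights in $\iota\mathbb Z$. Cost and flux extend linearly to bundles. A bundle is recorded by the weight of each arc in each step, subject to conservation at each node.

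**Definition 2.** A *relaxed solution* consists of bundles $f_i,f_i'$ for $1\le i\le m$, a bundle $f_0$, a set of *opened* anchors, vectors $\xi(b)\in\mu_0(b)\Theta$ at the anchors, and flows $J_i$ with $\operatorname{div}J_i=\mu_i-\xi_i$. We require the following.

1. The bundle $f_i$ starts from a measure $\mu_i'\le\mu_i$, and $f_i'$ starts from a measure $\xi_i'$ on the anchors. Both end in the same measure $\nu_i'$ on the nodes.
2. The vector $\nu'$ is fair at every node, and $\zeta=\xi-\xi'$ is fair at every anchor.
3. The bundle $f_0$ starts with mass $\sum_i\zeta_i(b)$ at each unopened anchor $b$, and nowhere else.
4. There are at most $k$ *centers*, namely the opened anchors and the nodes at which walks end.

With $h_i=J_i-\chi(f_i)+\chi(f_i')$, its *value* is
$$\sum_{i=1}^m\mathrm{cost}(f_i)+L^6\Big(\mathrm{cost}(f_0)+\sum_{i=1}^m\mathcal E(h_i)\Big).$$

The bundles $f'_i$ cost nothing. They book the mass of each cluster to the anchors, whose total masses are fixed.

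**Lemma 3.** *The centers of a relaxed solution of value $V=O(U)$ admit a fair assignment of cost at most $V+O(U/L)$.*

*Proof.* Place a cluster of mass $\sum_i\nu_i'$ at each node and one of mass $\sum_i\zeta_i$ at each anchor, omitting empty clusters. Let $C$ be the least cost with these masses. Since $\operatorname{div}h_i=\mu_i-\mu_i'-\zeta_i$, Lemma 2(b) applies. By (1), its function $a$ has $\int a^2d\mu=O(L^2)(C+U)$. With $E=\sum_i\mathcal E(h_i)$, Lemma 1 gives
$$C\le\sum_{i\ge1}\mathrm{cost}(f_i)+O\Big(E+\sqrt{L^4E(C+U)}\Big)\le V+\frac{C+U}L.$$
Now move the clusters at unopened anchors along $f_0$, splitting them proportionally. This preserves fairness and increases the square root of the cost by at most $\sqrt{V/L^6}$. ∎

### 3.2 Separators with Light Buffers

Let $G$ be a connected subgraph of the grid with edge lengths $w>0$. We use these lengths in the planar dual, so they define a distance $d$ between faces.

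**Definition 3.** A *$(\delta,N)$-cut* consists of the following.

- A partition of $V(G)$ into $A_1,A_2$, each of size at most $0.92|V(G)|$.
- An edge set $X$ that contains all edges between $A_1$ and $A_2$. It is a disjoint union of at most $N$ *slits* (simple dual paths) and *pins* (single edges).
- A radius $r_\Gamma\ge w(\Gamma)$ for each slit $\Gamma$.
- A *buffer* $D$ of vertices and edges. It contains all edges incident to its vertices, and at most a $\delta$-fraction of all edges.

An edge is *near* $\Gamma$ if one of its faces is at distance less than $r_\Gamma$ from a face of $\Gamma$. For every slit we require:

**(C1)** All edges near $\Gamma$ lie in $D$.

**(C2)** If all edges of $G-\Gamma$ leaving a vertex set $B$ are near $\Gamma$, then $B$ or its complement lies in $D$.

**Lemma 4.** *Let $|V(G)|\ge100$, let $\delta\in(0,1)$, and let $\Lambda=1+\log(w(G)/\min w)$. Given nonnegative weights $\kappa$ on vertices and edges, one can find in polynomial time a $(\delta,O(\Lambda^2/\delta))$-cut with $\kappa(D)\le\delta\kappa(G)$.*

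*Proof.* Distribute weight $0.99$ uniformly over the vertices, $0.005$ uniformly over the edges, and $0.005$ in proportion to $\kappa$. Let $\delta_0=(\delta/(C\Lambda))^2$ for a large constant $C$.

*Balls.* For a face $x$, sort the edges by the distance from $x$ to their nearer face. Let $E_x$ be the shortest prefix whose deletion leaves no component of weight at least $1-\delta_0$. Let $R(x)$ be the distance of its last edge. Deleting only the edges at distance less than $R(x)$ does leave such a component. Let $D_x$ be everything outside that component. Since $R(x)$ is the largest radius with this property, $R$ is 1-Lipschitz.

The set $E_x$ is connected in the dual. Give it a spanning tree $T_x$ by taking a shortest-path tree on the faces within distance $R(x)$, and attaching each other face by the first edge that reaches it.

The *relative length* of an edge $e$ is $\min(1,w(e)/R')$, where $R'$ is the smaller value of $R$ on its faces. Put $f(x)=\min_y(4R(y)+d(x,y))$. This function is 1-Lipschitz and at most $4R$. Call $y$ a *seed* if $f(y)=4R(y)$. We need two facts.

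- The minimizer $y$ for a face $x$ is a seed, and $R\ge d(\cdot,y)/4$ along a shortest path from $x$ to $y$. Summing over dyadic ranges of $d(\cdot,y)$ shows that this path has relative length $O(\Lambda)$.
- Within distance $R(y)$ of a seed $y$ we have $R\ge3R(y)/4$. So the root paths of $T_y$ have relative length $O(1)$.

*Case 1: for some seed $y$, all components of $G-E_y$ have weight at most $0.9$.* The last edge of $E_y$ has weight at most $0.01$, so it splits the heavy component in two. Its fundamental cycle in $T_y$ separates these parts. Each side has weight at most $0.9+\delta_0$. Take this cycle as $X$.

*Case 2: for every seed $y$, some component $C_y$ of $G-E_y$ has weight above $0.9$.* Draw $E_y$ as a dual subgraph on the sphere. Let $F_y$ be the complement of the open region containing $C_y$. Its weight lies between $\delta_0$ and $0.1$. If $E_y$ and $E_{y'}$ share no face, each lies in one region of the other. Then $F_y$ and $F_{y'}$ are disjoint or nested, because $C_y$ and $C_{y'}$ intersect.

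Take a maximal family of seeds whose sets $E_y$ share no faces. Let $Y$ consist of its members with inclusion-maximal $F_y$, so that $|Y|\le1/\delta_0$. Extend the trees $T_y$, $y\in Y$, to a spanning forest of the dual by paths of least relative length.

By the two facts and maximality, every face is within relative distance $O(\Lambda)$ of the family. A dual path can enter $F_y$ only through a face of $E_y$. Hence, at any vertex outside $\bigcup_{y\in Y}F_y$, all incident faces have root paths of relative length $O(\Lambda)$.

The edges outside the forest form a connected spanning subgraph $G^\circ$ with cyclomatic number $|Y|-1$. Removing leaves and suppressing vertices of degree two leaves a planar graph with $O(|Y|)$ vertices. So $G^\circ$ has treewidth $O(\sqrt{|Y|})$. We can therefore find a set $W$ of $O(\sqrt{|Y|})$ vertices such that each component of $G^\circ-W$ has at most half the vertices.

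Suppose that a vertex of $W$ lies in $F_y$ with $y\in Y$. Follow a path of $G^\circ$ from it until an edge $e$ enters $C_y$. Then $e\in E_y\setminus T_y$. Its fundamental cycle in $T_y$ meets $G^\circ$ only in $e$ and has $C_y$ on one side. Thus $e$ is a bridge of $G^\circ$ that cuts off part of $F_y$. Replace the vertex by the end of $e$ in $C_y$, which lies outside all the sets $F_{y'}$, $y'\in Y$. Since $F_y$ is light, the components still have at most half the vertices.

Let $X$ consist of the edges at $W$ and the root paths of the faces at $W$. Consider a forest edge $e\notin X$. Merging the faces of the subtree below it gives one face. Its boundary walk avoids $W$, uses $e$ once, and otherwise lies in $G^\circ$. So the ends of $e$ are connected in $G^\circ-W$. It follows that each component of $G-X$ has at most half the vertices, and the components can be grouped into $A_1,A_2$.

*Slits and pins.* In both cases $X$ splits into $O(\delta_0^{-1/2})$ edge-disjoint simple paths and single edges, each of relative length $O(\Lambda)$. The single edges become pins. For a path starting at a face $x$, take its longest initial part of length at most $R(x)/2$ as a slit of radius $R(x)/2$, if this part is nonempty. Take the next edge as a pin, and repeat.

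Each complete step uses relative length at least $1/3$, so there are $O(\Lambda/\sqrt{\delta_0})$ steps. Let $D$ be the union of the sets $D_x$ over the starting faces of the slits. Its weight is $O(\Lambda\sqrt{\delta_0})\le\delta/200$. All edges near a slit are at distance less than $R(x)$ from its starting face $x$, which gives (C1) and (C2). ∎

Deleting a slit leaves $G$ connected and merges the faces of the slit into one. Order the endpoints of the slit's edges by their first occurrence on the boundary walk of this face. A measure *escapes with load $c$* if it can be carried along paths of $G-X$ to vertices outside $D$, with total load at most $c(e)$ on each edge.

**Lemma 5.** *Let $\tau,\bar\tau$ be measures of equal mass on the endpoints of a slit $\Gamma$, whose prefix sums differ by at most $\eta r_\Gamma$. If they escape with loads $c,\bar c$, then some flow supported on $D$ has divergence $\tau-\bar\tau$ and is bounded by $c+\bar c+2\eta w$.*

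*Proof.* We check the cut condition for $\sigma=\tau-\bar\tau$ in $G-\Gamma$. It suffices to consider sets $B$ such that $B$ and its complement are connected. The edges leaving $B$ then form a simple dual cycle. If this cycle avoids the merged face, then $\sigma(B)=0$. Otherwise $B$ contains a cyclic interval of the endpoints, so $|\sigma(B)|\le2\eta r_\Gamma$.

If some edge of the cycle is not near $\Gamma$, then its edges near $\Gamma$ have length at least $r_\Gamma$. They lie in $D$ by (C1), so the capacity $2\eta w$ suffices. If all its edges are near $\Gamma$, then one side lies in $D$ by (C2). All mass of $\tau$ and $\bar\tau$ on that side escapes across the cycle, so the capacity $c+\bar c$ suffices. ∎

### 3.3 Describing the Flow across a Cut

Fix $\delta=L^{-C_0}$, where the constant $C_0$ is chosen last. Exponents written as $L^{O(1)}$ do not depend on $C_0$, while $\mathrm{poly}(L)$ may. We apply Lemma 4 with $\Lambda=O(L^4)$, so we can take $N=L^9/\delta$.

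A *state* $v$ consists of a connected subgraph $G$, a set of *owned* vertices and edges, multipliers $\pi_e\ge1$, and demands $d_1,\dots,d_m$ on the vertices. Write $\mathcal E_v(c)=\sum_e\pi_e\Phi_e(c(e))$. The root state is the whole grid, with everything owned, $\pi=1$ and $d_i=\mu_i$. A state with at most $1000N$ vertices is a *leaf*.

A *routing* $(J,\xi)$ of a state has all entries in $\iota\mathbb Z$. It satisfies $\xi(b)\in\mu_0(b)\Theta$ at owned anchors, $\xi=0$ elsewhere, and $\operatorname{div}J_i=d_i-\xi_i$. Put $|J|=\sum_i|J_i|$.

Routings are ordinary flows in a *layered network*. This network has one copy of $G$ per group and one sink of demand $\mu_0(b)$ per owned anchor. The copy of $b$ in layer $i$ sends between $\beta_i\mu_0(b)$ and $\alpha_i\mu_0(b)$ to that sink.

**Children.** Take a cut and a *message* $y=(y_1,\dots,y_m)$ of signed measures on the endpoints of $X$. Assign an edge to side $2$ if both its ends lie in $A_2$, and to side $1$ otherwise.

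- The graph $G_j$ consists of $A_j$, the endpoints of $X$, and the edges of side $j$ and of $D$ with their ends.
- It owns the previously owned vertices and edges of side $j$.
- Its demands are $d|_{A_1}-y$ for $j=1$ and $d|_{A_2}+y$ for $j=2$.
- The multiplier of an edge of $D$ grows by the factor $1+L^{-2}$ on its own side and by $1+L^2$ on the other side.

The children are the components of $G_1$ and $G_2$. Thus buffer edges are duplicated, but each anchor's slack has a single owner.

A child has at most $0.95|V(G)|$ vertices, so the recursion has depth $O(L)$. Owned edges have multipliers at most $3$, and all multipliers are $2^{O(L\log L)}$. One recursion tree has $2^{O(L)}$ edges in all its states together. Hence edge functions bounded by $\mathrm{poly}(L)\iota$ have total energy at most $2^{-L^3}$ over the tree. We call such terms *negligible*.

Let $\mathrm{av}_\rho w(e)$ be $\rho^{-2}$ times the sum of $w$ over the owned edges within distance $\rho$ of $e$. Call $w$ *regular* if, for each owned edge $e$ and each of the $O(L)$ scales $\rho$,
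$$\mathrm{av}_\rho w(e)\le2L^3w(e)+2\mu(e,2\rho)/\rho.\tag{5}$$

**Lemma 6.** *Every $c\ge0$ has a regular majorant $w$ with $\mathcal E_v(w)\le4\mathcal E_v(c)$.*

*Proof.* Put $Mc(e)=\max_\rho(\mathrm{av}_\rho c(e)-\mu(e,2\rho)/\rho)_+$ on owned edges, and $Mc=0$ elsewhere. We first show that $\mathcal E_v(Mc)\le L^3\mathcal E_v(c)$.

Split $c$ optimally into parts $t_r$ with costs $q_r$. Fix $e$ and $\rho$, and let bars denote $\mathrm{av}_\rho$ at $e$. For $r\ge\rho$, Cauchy–Schwarz shows that $\bar t_r$ costs $O(\bar q_r)$ at scale $2r$. For $r<\rho$, it gives $\bar t_r^2=O(\bar q_r\,\mu(e,2\rho)/\rho^2)$.

Thus $t=\sum_{r<\rho}\bar t_r$ has quadratic cost $O(L)\sum_r\bar q_r$ at scale $2\rho$. Either $t\le\mu(e,2\rho)/\rho$, in which case it is subtracted away, or its linear cost is at most its quadratic cost. Summing over $e$ and $\rho$ gives $\mathcal E_v(Mc)=O(L^2)\mathcal E_v(c)$, as claimed.

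Following [15], put $w_0=c$, $w_{j+1}=L^{-3}Mw_j$ and $w=\sum_j2^{-j}w_j$. Each $w_j$ has energy at most $\mathcal E_v(c)$, and $w/2$ is a convex combination of the $w_j$. This gives the energy bound. Convexity of $M$ gives $M(w/2)\le L^3w$, which is (5). ∎

The flow of an optimal solution is unknown, so we need a list of cuts that serves every flow.

**Lemma 7.** *For a non-leaf state, one can compute in time $2^{\mathrm{poly}(L)}$ a list of $(\delta,N)$-cuts, each with its own regular lengths $w$, with the following property. For every $c\ge0$ with $\mathcal E_v(c)\le2^{L^2}$ and all weights $\kappa\ge0$, some listed cut satisfies*
$$\kappa(D)\le3\delta\kappa(G),\qquad\sum_\Gamma\frac{(c+w)(\Gamma)}{r_\Gamma}\le4N,\qquad\mathcal E_v(w1_D)=O(\delta)\,\mathcal E_v(c+\iota).\tag{6}$$

*Proof.* For each power of two $E\in[\iota,2^{L^2+5}]$, consider the convex set of pairs $(w,\kappa)$ in which $w\ge\iota$ is regular, $\mathcal E_v(w)\le E$, and $\kappa$ is a probability vector. Each cut defines a linear function on this set,
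$$\mathrm{loss}(w',\kappa')=\frac{\kappa'(D)}\delta+\frac1N\sum_\Gamma\frac{w'(\Gamma)}{r_\Gamma}.$$

At a point $(w,\kappa)$, apply Lemma 4 with parameter $\delta/2$ and weights $\kappa+\pi\Phi(w)/E$. The resulting cut has loss at most $2$ at this point, and $\mathcal E_v(w1_D)\le\delta E$.

Run projected online gradient ascent, answering each iterate with this cut, and list all the cuts. After $t$ rounds, the average loss at any fixed point exceeds the average loss at the iterates by $O(BB'/\sqrt t)$, where $B$ bounds the diameter and $B'$ bounds the gradients [19]. Both are $2^{\mathrm{poly}(L)}$. So after $2^{\mathrm{poly}(L)}$ rounds, every point has loss at most $3$ for some listed cut. The projections are convex programs, and precision $2^{-\mathrm{poly}(L)}$ suffices.

Apply this to the normalized $\kappa$ and the majorant of $c+\iota$ from Lemma 6, with the least admissible $E$. ∎

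For each state, compute a *base routing* $(J^0,\xi^0)$ that minimizes $\sum_i\mathcal E_v(J^0_i)$. This is a minimum-cost flow problem with separable convex costs. States with no routing are discarded.

**Lemma 8.** *For a state and a cut, one can list messages in time $2^{\mathrm{poly}(L)}$ with the following property. Let $(J,\xi)$ be a routing, and let $c\ge|J|+|J^0|$ satisfy $\sum_\Gamma c(\Gamma)/r_\Gamma\le4N$. Then, for some listed message, the children have routings that agree with $(J,\xi)$ outside $D$. The total energy of their absolute flows on $D$ is at most*
$$L^{O(1)}\mathcal E_v\big((c+w+N\iota)1_D\big).$$

*Proof.* *Cancelling local exchanges.* The difference $(J,\xi)-(J^0,\xi^0)$ is a circulation in the layered network. Decompose it into cycles of value $\iota$, each following the direction of the difference. A cycle projects to a closed trajectory in $G$ whose steps are colored by groups. Its color changes only at anchors.

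Delete every cycle all of whose vertices lie in $D$. Split the other cycles into *excursions* at their visits to vertices outside $D$. Whenever a color occurs in two separate segments of an excursion, give that color to everything between them and omit the intervening color changes. At the end, each color forms at most one segment of each excursion.

Add the modified cycles to the base routing, obtaining $(\hat J,\hat\xi)$. Each coordinate of $\hat\xi$ lies between those of $\xi^0$ and $\xi$, so this is a routing. It agrees with $(J,\xi)$ outside $D$. The excursions together have load at most $c$.

*Making the crossing mass escape.* The *trace* $\mathrm{tr}(F)$ of a flow $F$ is the signed measure on $A_2$ of its net arrivals from $A_1$. Fix a color $i$. Its segment in an excursion crosses between $A_1$ and $A_2$ in alternating directions. So its trace has partial sums in $\{-\iota,0,\iota\}$.

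Move this trace along the excursion to the vertex just after the excursion's last edge in $X$. For a one-edge excursion, leave the trace where it is. These moves form a flow on $D$ bounded by $c$. They turn $\mathrm{tr}(\hat J_i-J_i^0)$ into a difference $\tau_i^+-\tau_i^-$ of nonnegative measures.

Each of these measures escapes with load $c$, along the remaining parts of the excursions. It is a sum of parts attributed to the slits and pins that contain the last edges. The part attributed to a slit $\Gamma$ has mass at most $c(\Gamma)$.

*Replacing it by a canonical measure.* Let $\tau$ be one of the measures $\tau_i^\pm$. Split the ordered endpoints of each slit $\Gamma$ into intervals. Each interval is either a single vertex or carries at most $r_\Gamma/N$ of the part attributed to $\Gamma$. Each endpoint of a pin is an interval of its own. By the hypothesis on $c$, $O(N^2)$ intervals suffice.

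Enumerate the intervals and their masses. An interval's mass is at most $c(G)$, and we enumerate masses up to $2^{L^2}$; accordingly, the lemma is claimed and used only for $c(G)\le2^{L^2}$, which follows from the energy bound in Lemma 7. For each choice, find a measure $\bar\tau$ with these interval masses that escapes with a load $\bar c$ of minimum energy. This is again a convex minimum-cost flow problem in units of $\iota$. List the messages
$$y_i=\mathrm{tr}(J_i^0)+\bar\tau_i^+-\bar\tau_i^-.$$

For the correct choice, $\tau$ is a feasible candidate, so $\mathcal E_v(\bar c)\le\mathcal E_v(c1_D)$. The parts of $\tau$ and $\bar\tau$ at pins coincide. Apply Lemma 5 to each slit with $\eta=1/N$, using only the escape paths of its own parts. Round capacities on $D$ up to multiples of $\iota$. In total, a flow bounded by $c+\bar c+2w+N\iota$ on $D$ moves $\tau$ to $\bar\tau$.

Combining the moves gives flows $Z_i$ on $D$ with $\operatorname{div}Z_i=\mathrm{tr}(\hat J_i)-y_i$. Give $G_1$ the restriction of $\hat J_i$ to side $1$ plus $Z_i$. Give $G_2$ the restriction to side $2$ minus $Z_i$. With $\hat\xi$, these are routings of the children, and (2) gives the energy bound. ∎

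### 3.4 The Dynamic Program

For an arc with tail $(x,\rho)$, let $z$ be a nearest point of $\rho\mathbb Z^2$. Its *tile* $T$ is the pair $(z,\rho)$. A tile has $L^{O(1)}$ arcs. For a depth $l$, let $T_l$ be the part of the grid in the square with center $z$ and half-side $(8-l/L^2)\rho$. Each $T_l$ contains the *core*, the square of half-side $7\rho$. The core contains both ends of the arc and the support of its flux.

All arcs are *live* at the root. An arc is live at a child of depth $l$ if it is live at the parent and the child owns $T_l$. It is *settled* at the last state where it is live. Every leaf that owns part of its core descends from that state.

The recursion receives a state and the weights of the arcs settled above it. For each $k'\le k$, it returns the least charge achievable with $k'$ centers at owned vertices.

- **At a non-leaf,** try every cut of Lemma 7 and every message of Lemma 8. Among the arcs settled here, choose at most $N_1$ and choose their weights in all bundles and steps. The others get weight zero. Recurse, and combine the children's tables by a knapsack computation. The bound $N_1=L^{O(1)}N$ comes from Lemma 11.
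- **At a leaf,** enumerate the weights of its live arcs, its opened anchors, and its routings with entries bounded by $2^{L^2}$. Check conservation and conditions 1–3 of Definition 2 at the owned vertices.

Arc costs are charged where the arcs are settled, with the coefficients of Definition 2. A leaf $v$ with routing $J^v$ is also charged
$$L^6\sum_i\mathcal E_v\Big(J_i^v-1_{\mathrm{owned}}\cdot\big(\chi(f_i)-\chi(f_i')\big)\Big).\tag{7}$$
All arcs that enter its checks or (7) have already been settled.

The messages cancel, so the sum of the leaves' flows has divergence $\mu_i-\xi_i$. The output is therefore a relaxed solution. By (2) and the choice of multipliers, its value is at most the total charge.

### 3.5 A Near-Optimal Solution That the Program Finds

Start from an optimal solution with nonempty clusters and center set $S$. Let $\sigma(b)$ be a center nearest to anchor $b$. Choose one anchor in each nonempty set $\sigma^{-1}(s)$ as the *partner* of $s$. Let $k_0=|S_0|-|\sigma(S_0)|$ be the number of other anchors.

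**Lemma 9.** *At an extra cost of $O(U/L)$, we may assume that $|S|+\lfloor k_0/L^2\rfloor\le k$.*

*Proof.* A center $s\notin\sigma(S_0)$ can be merged into $\sigma(b)$, where $b$ is its nearest anchor. This preserves fairness and moves its cluster by at most $2\,\mathrm{dist}(s,S_0)$. The mass-weighted squares of all these distances sum to $O(U)$.

Since $k_0\le k-|\sigma(S_0)|$, at most an $L^{-2}$-fraction of the centers outside $\sigma(S_0)$ must be removed. Removing the cheapest ones increases the square root of the cost by $O(\sqrt U/L)$. ∎

Re-optimize the assignment for the resulting cluster masses, and take an optimal transport from $\mu_0$ to these masses. Split the solution into $2^{O(L^2)}$ weighted *tuples* $(s,\theta,p_1,\dots,p_m,b)$. To do so, write the shares of each cluster as a combination of at most $m$ vertices $\theta$ of $\Theta$, and distribute its points and anchors proportionally. Groups with $\theta_i=0$ need no point.

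A tuple of mass $t$ has three kinds of *jumps*:

- forward jumps $p_i\to s$ of mass $t\theta_i$;
- a return jump $b\to s$ of mass $t$;
- a fallback jump $b\to\sigma(b)$ of mass $t$.

The mass-weighted squared lengths of all jumps sum to $O(U)$. Their starting points form a measure at most $2\mu$.

**Lemma 10.** *There is a 1-Lipschitz function $a\ge256$ with $\int a^2d\mu=O(L^2U)$, and a walk for every jump, with the following properties. Define the* size *of a jump of mass $t$, start $p$ and length $\ell$ as $t(a(p)+\ell)^2$.*

*(a) All walks to the same center end at the same node, and $a\ge128\rho$ on the square $T_0$ of each tile of scale $\rho$ that they use.*

*(b) The forward walks cost $OPT+O(U/L)$ in total.*

*(c) For any set of jumps or fractions of jumps, both the cost of their walks and the energy of the sum of their absolute arc fluxes are at most $L^{O(1)}$ times their total size.*

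*Proof.* For a power of two $r$ and $z\in r\mathbb Z^2$, call $(z,r)$ *starved* if the jumps of length at least $r$ that come within $2r$ of $z$ have mass exceeding $\mu(z,4r)$. Let $a$ be the maximum of the following functions:

- the constant $256$;
- the function of Lemma 2 for the fair assignment;
- the function of Lemma 2 for the transport from $\mu_0$, viewed as a single group;
- the functions $(4r-\|\cdot-z\|)_+$ of the starved pairs.

A jump of length $\ell$ is counted by $O(\ell/r)$ pairs at each scale $r\le\ell$. So the starved pairs contribute $O(U)$ to $\int a^2d\mu$. Lemma 2 and (1) bound the rest.

On each jump, $a$ is at least half the distance to the nearer end. This is Lemma 2(a) for forward and return jumps, and it follows from $a\ge\mathrm{dist}(\cdot,S)$ for fallback jumps. Moreover, for each power of two $r\ge a(x)$,
$$\text{the jumps that come within $r$ of $x$ have mass at most }3\mu(x,5r).\tag{8}$$
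Indeed, the pair $(z,r)$ nearest to $x$ is not starved, which bounds the long jumps. The short jumps start within $2r$ of $x$.

Let $\rho(x)$ be the largest power of two that is at most $a(x)/256$. For a jump of length $\ell$ from $p$, first raise the scale at $p$ from $1$ to $\rho(p)$. Then advance along the jump in steps of length $\min\{\rho(x),\ell/(H-L^2)\}$, shortening the last step and using scale $\rho(x)$ at $x$. Only $O(L)$ steps are limited by $\rho(x)$, so there are at most $H$ steps. Pad with loops and round the positions to nodes. Since $a$ is 1-Lipschitz, this gives a walk that satisfies (a).

Each position is rounded by at most $1+(a(p)+\ell)/L^5$. So the square root of the walk's cost is at most
$$(1+1/L)\ell+2H\big(1+(a(p)+\ell)/L^5\big).$$
The total size of all jumps is $O(L^2U)$, and $U=nL^8$. Minkowski's inequality gives (b). The same estimate gives the cost bound in (c).

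Finally, fix an edge $e$ and a scale $\rho$, and put $r=2^{13}\rho$. Consider the walks with an arc of scale $\rho$ whose flux uses $e$. If that arc belongs to the initial ascent, the jump starts within $9\rho$ of $e$. Otherwise $a(e)<1024\rho$, and (8) applies. So these walks have mass $O(\mu(e,r))$.

Their absolute flux $t$ at this scale therefore satisfies $rt=O(H)\mu(e,r)$, and it costs $O(H)rt$ at scale $r$. Summed over the edges, this is $O(H\rho^2)$ per arc and unit of mass. Since $\rho\le a(p)+\ell$, the energy bound follows. ∎

**Lemma 11.** *The dynamic program achieves a total charge of $OPT+O(U/L)$ with at most $k$ centers.*

*Proof.* For a tuple of mass $t$, send mass $t\theta_i$ of group $i$ along its forward walk and then backward along its return walk. Let $J_i^*$ be the total flux. Let $\xi^*(b)$ be the sum of the vectors $t\theta$ over the tuples at $b$. Then $\operatorname{div}J_i^*=\mu_i-\xi_i^*$. By flow integrality, rounding every entry to an adjacent multiple of $\iota$ in a suitable way gives a routing of the root.

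Let $c^*(e)$ be the sum of the absolute arc fluxes of all walks, plus
$$\max_{\rho\le a(e)/128}\mu(e,64\rho)/\rho.$$
The added term has energy $O(\sum_\rho\rho^2\mu\{a\ge64\rho\})=O(\int a^2d\mu)$. Thus $\mathcal E(c^*)\le L^{O(1)}U$.

*Weights.* The size of a tuple is the total size of its jumps. To *mark* a walk with weight $t$ means to spread $t$ uniformly over the core edges of each of its tiles. Define $\kappa^*$ as follows.

- For each tuple, put its size on its anchor. With the same weight, mark its forward walks, its return walk, and the fallback walk of its center's partner, if there is one.
- For each of the $k_0$ non-partners $b$, mark with weight $U/k_0$ its fallback walk and that of the partner of $\sigma(b)$.

The total weight is at most $L^{O(1)}U$.

*Choosing the recursion tree.* At a state $v$ with routing $J$, put
$$c=c^*1_{\mathrm{owned}}+|J|+|J^0|,\qquad z_v=\sum_i|J_i-J_i^*1_{\mathrm{owned}}|.$$
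By the minimality of the base routing,
$$\mathcal E_v(c)\le L^{O(1)}\big(\mathcal E_v(z_v)+\mathcal E(c^*1_{\mathrm{owned}})\big).$$
Normalize $\pi\Phi(c)$ and $\kappa^*1_{\mathrm{owned}}$ to total weight one, omitting either if it is zero. Apply Lemma 7 to their sum, and then apply Lemma 8. Outside $D$ neither the flow nor the multipliers change. Hence, up to negligible terms,
$$\sum_{v'\text{ child of }v}\mathcal E_{v'}(z_{v'})\le\mathcal E_v(z_v)+\delta L^{O(1)}\big(\mathcal E_v(z_v)+\mathcal E(c^*1_{\mathrm{owned}})\big).$$

States of one depth own disjoint sets, and the depth is $O(L)$. For large $C_0$, induction shows that $\mathcal E_v(c)\le2^{L^2}$ throughout, as Lemmas 7 and 8 require, and that
$$\sum_{v\text{ leaf}}\mathcal E_v(z_v)\le\delta L^{O(1)}U.\tag{9}$$
Let $D^*$ be the union of the owned parts of all buffers. In the same way, $\kappa^*(D^*)\le\delta L^{O(1)}U$.

*Choosing the bundles.* A tile is *lost* if at least half of its core edges lie in $D^*$. A walk is lost if it uses a lost tile.

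Open an anchor $b$ if its fallback walk, or that of the partner of $\sigma(b)$, is lost. Close a center if its partner is opened. Drop a tuple if its anchor lies in $D^*$, its center is closed, or one of its forward or return walks is lost. Round the masses of the other tuples down to multiples of $2^{-L^3}$, and drop the remainders too.

By the definition of $\kappa^*$, the dropped size is at most $\delta L^{O(1)}U$. Also, at most $\delta L^{O(1)}k_0\le k_0/L^2$ non-partners are opened. Each opened partner replaces a closed center, so Lemma 9 leaves at most $k$ centers.

The kept tuples define $f_i$ and $f_i'$. The mass dropped at an unopened anchor follows its fallback walk, which defines $f_0$. This walk is not lost, and its center is not closed.

We check that $\zeta(b)$ is fair. If $b\in D^*$, nothing is kept at $b$, so $\zeta(b)=\xi(b)$. Otherwise $\xi(b)$ never changes in the recursion. Then $\zeta(b)$ is the sum of the dropped fair vectors, with entries rounded to adjacent multiples of $\iota$ and with the same total. That total lies in $2^{-L^3}\mathbb Z$, so the fairness bounds lie in $\iota\mathbb Z$ and rounding respects them.

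*Few used arcs are settled at each state.* Consider a used tile $T$ of scale $\rho$ that is settled at a non-leaf of depth $l$. The state owns $T_l$, and $T_{l+1}$ contains an edge of $X$. Each point lies in $O(L)$ tiles. So $O(LN)$ tiles contain a pin or an end of a slit. For any other tile, some slit $\Gamma$ has $\Omega(\rho/L^2)$ edges in $T_l$.

Fix such an edge $e$, and choose a core edge $e'$ uniformly at random. Since $T$ is not lost, (C1) shows that $e'$ is not near $\Gamma$ with probability at least $1/2$. Join the two edges by a dual path in $T_l$ that follows the straight segment between them. It uses an edge $e''$ with probability $O(1/(1+\|e''-e\|))$. Taking its expected length and using (5) gives
$$r_\Gamma=O\Big(\sum_{\rho'\le32\rho}\rho'\,\mathrm{av}_{\rho'}w(e)\Big)=O(L^3)\big(\rho\,w(e)+\mu(e,64\rho)\big).$$

By Lemma 10(a) and the definition of $c^*$, the right side is $O(L^3\rho)(w+c)(e)$. So the tile contributes $\Omega(L^{-5})$ to the middle sum in (6). Each edge lies in $O(L)$ tiles, so there are $O(L^6N)$ such tiles. This gives the bound $N_1$, and the program considers all our choices.

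*The charge.* The argument of $\mathcal E_v$ in (7) is $J_i^v-J_i^*1_{\mathrm{owned}}$ plus the flux of the dropped tuples on owned edges. By (9) and Lemma 10(c), these charges and the charge for $f_0$ total $\delta L^{O(1)}U$. This is at most $U/L$ for large $C_0$. Lemma 10(b) bounds the rest. ∎

**Overall time complexity.** Each state has $2^{\mathrm{poly}(L)}$ choices and $2^{O(L)}$ children per choice. The depth is $O(L)$. All flow values are at most $2^{\mathrm{poly}(L)}$ in units of $\iota$, so pseudo-polynomial flow algorithms suffice. The total time is $2^{\mathrm{poly}(L)}$. Proposition 1 and Lemmas 3 and 11 now prove Theorem 1, after rescaling $\epsilon$. ∎

**Rounding for an integral solution.** For disjoint groups, Song et al. [17, Lemma 4] round a fair fractional assignment in polynomial time, without increasing its cost and with additive violation at most $2$.

**Corollary 1.** *Within the time of Theorem 1, one can find an integral clustering with at most $k$ centers, cost at most $(1+\epsilon)OPT$, and additive violation at most $2$.*

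## 4 Conclusion

For a fixed number of disjoint groups with fixed bounds, fractional fair $k$-means in the plane has a quasi-polynomial time approximation scheme. It is therefore not APX-hard unless NP has quasi-polynomial time algorithms. The case $\alpha_i=\beta_i=1/m$ includes $k$-sparse Wasserstein barycenters of equal-size planar point sets. The exponents in the running time are large, and the algorithm is not practical. We leave open whether polynomial time is possible, whether the dependence on $m$ and $\gamma$ can be removed, and whether integral solutions can avoid the additive violation for fixed bounds.

## Appendix A: Omitted Proofs

A fractional solution may send tiny masses very far, so we first bound its assignment distances.

**Lemma 12.** *Let a fair assignment to at most $n$ centers have cost at most $C$. At an extra cost of $O(\epsilon)C$, there is a fair assignment to the same centers that uses only distances at most $(nQ/\epsilon)^{O(1/\epsilon)}\sqrt C$.*

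*Proof.* Discard empty clusters. Join input points at distance at most $g=3\sqrt{QC}$. The components have diameter at most $R=ng$.

Each component is fair. Indeed, less than $1/Q$ of mass travels farther than $g/2$. So the component differs by less than $1/Q$ of mass from the union of the clusters centered within $g/2$ of it, and this union is fair. A set of points that violates a bound does so by at least $1/Q$.

Let $B=\lceil n^2/\epsilon\rceil$. For some $j\le1/\epsilon$, the pairs with length in $[\ell_0,\ell_1)=[RB^j,RB^{j+1})$ cost at most $\epsilon C$. The pairs of length at least $\ell_1$ have mass $\eta\le C/\ell_1^2$. Reassign this mass to nearest centers, obtaining $\phi'$.

Regard fair assignments with the cluster masses of $\phi'$ as network flows. Points send mass to (center, group) nodes, and these nodes send it to the centers through arcs with the fairness bounds. Extend $\phi'$ by using the original shares on the latter arcs. This respects all bounds and has total imbalance at most $4\eta$.

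Let $\phi''$ average the rows of $\phi'$ within each component. It has the same cluster masses and is feasible, because the components are fair. Decompose $\phi''-\phi'$ into paths and cycles that follow its direction, and add only the paths to $\phi'$. The result is feasible and uses distances at most $\ell_1+R$. Each entry increases by at most $\min(\phi'',4\eta)$. Hence the extra cost is at most
$$\sum_{p,s}\min\{\phi'(p,s),4n\eta\}\cdot2(\|p-s\|^2+R^2).$$
Pairs shorter than $\ell_0$ contribute at most $16n^3C/B^2$, and the others contribute at most $4\epsilon C$. ∎

*Proof of Proposition 1.* By [6, Theorem 3], we can compute in polynomial time a solution of cost $U_0=O(OPT)$. If $U_0=0$, we are done. Otherwise let $\ell$ be the distance bound of Lemma 12 for $C=2U_0$.

In each coordinate, shorten every gap longer than $3\ell$ between consecutive input values to $3\ell$. This map extends to a 1-Lipschitz map of the plane, so it does not increase the optimum. Scale so that $U_0$ is within a factor $4$ of $nL^8$, and round the points to $\mathbb Z^2$. The diameter becomes $2^{O(L)}$. Rounding changes the square root of any cost by at most $\sqrt n$.

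A solution as in the proposition gives one of cost at most $OPT+O(U_0/L)\le2U_0$ for the instance with shortened gaps. Keep its centers, and solve the assignment linear program with distances above $\ell$ forbidden. By Lemma 12 this adds $O(\epsilon U_0)$. No cluster now spans a shortened gap, so each cluster can be translated back together with its center at no cost. ∎
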